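# HOW MUCH DATA MAKES AN ORTHOGONAL TARGET REALIZABLE? THE EXACT THRESHOLD FOR POSITIVE COUNTERFACTUAL MASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Doubly robust correction can give an outcome cell negative mass, and the corrected log risk then has no minimum. We determine the worst-case sample size at which this stops happening, including its leading constant. Consider $S$ strata and $J$ outcome cells of mass at least $p\to0$, with fixed overlap, outcome-model error at most $\delta$, and worst-case product bias at most a fixed fraction of $p$. The required number of observations per stratum has order

$$\frac{\log(2SJ)}{p}+\frac{\delta^2\log(2Sk)}{p^2},\qquad k=\min(J,1/\delta).$$

The previous sufficient condition had order $\log(2SJ)/p^2$. For cells of comparable mass and $\delta=O(J^{-1/2})$, the requirement falls from $J^2\log(2SJ)$ to $J\log(2SJ)$. When $Sk\to\infty$, the worst-case failure probability drops from one to zero at a sample size given by an explicit variational formula. When $Sk$ is bounded, no constant multiple of this size ensures recovery. The constant reflects treatment noise shared by the cells of a stratum and, in general, differs from the one suggested by a union bound.

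## 1 INTRODUCTION

A counterfactual outcome distribution is often wanted at fine resolution. A hospital comparing two treatments, for instance, may need the probability of each length of stay within each patient group. Orthogonal generative learners fit such a distribution to a doubly robust target (Luedtke & Fukumizu, 2025; Melnychuk & Feuerriegel, 2026). Anonymous (2027) observes that one negative cell in this target makes the saturated log risk unbounded below. That paper proves that all cells become positive when the nuisance bias is negligible and every stratum has many more than $\log(2SJ)/p^2$ observations. Its sampling counterexample matches this order with two outcome cells and an inconsistent outcome model. This leaves open the requirement for accurate models or many cells, and the location of the transition.

Two examples show what determines the answer. Let the treatment probability be known and equal to $1/2$. First, suppose a cell has conditional probability $1/2$ on a subpopulation of probability $2p$, and zero elsewhere. With a correct outcome model, a member of this subpopulation contributes $3/2$, $1/2$, or $-1/2$ to the corrected count. Among $m$ observations, about $2mp$ contribute at all. Positivity therefore depends on $mp$, and observing the cell once does not guarantee it.

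Second, suppose the fitted model overstates the cell's probability by $\delta$. Every observation then adds $\delta$ or $-\delta$, according to its treatment. This noise competes with $p$ when $m$ is of order $\delta^2/p^2$. At most $1/\delta$ cells can be overstated in this way, and they all receive the same noise. Errors that switch on and off with the covariates give each cell its own noise, at the price of a smaller variance.

The exact threshold balances these effects against the product bias. Theorem 1 gives a finite-sample bound that needs only mean-square outcome accuracy. Theorem 2, our main result, identifies the threshold and proves both recovery above it and unbounded loss below it. Corollary 3 evaluates it for small and large outcome errors. The dependence between cells has the two-level form of the generalized random energy model of Derrida (1985). Appendix A contains the proofs, and Appendix B discusses earlier work.

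## 2 WHEN ARE ALL CORRECTED MASSES POSITIVE?

### 2.1 The corrected target

We use the setting of Anonymous (2027). Observations $(X_i,A_i,Y_i)$ fall into $S$ strata determined by $V=v(X)$, and $B_1,\dots,B_J$ partition the outcome space, with $J\ge2$. The treatment of interest is $A=1$. Let $e(x)$ be its propensity and $P_x$ the outcome law given $X=x$, $A=1$. The fitted propensity $\widehat e$ and fitted probability law $\widehat P_x$ come from independent data.

All probabilities condition on these fits and on the stratum labels. Rows are thus independent, and identically distributed within a stratum. Stratum $v$ has $n_v$ rows, and $n_{\min}=\min_v n_v$. Throughout, $e,\widehat e\in[c,1]$ for a fixed $c\in(0,1)$.

The true and corrected masses are

$$p_{vj}=\mathbb E\{P_X(B_j)\mid V=v\},\qquad q_{vj}=\frac1{n_v}\sum_{i:V_i=v}\psi_{ij},$$

where

$$\psi_{ij}=w_i\mathbf 1(Y_i\in B_j)+(1-w_i)\widehat P_{X_i}(B_j),\qquad w_i=A_i/\widehat e(X_i).$$

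If all $q_{vj}$ are positive, the log risk $-\sum_jq_{vj}\log z_j$ has the unique interior minimizer $z=q_v$ on the simplex. If one is negative, its infimum is $-\infty$ (Anonymous, 2027, Theorem 1).

Put $p_*=\min_{v,j}p_{vj}$ and $D_j(x)=\widehat P_x(B_j)-P_x(B_j)$. The bias of $q_{vj}$ is

$$b_{vj}=\mathbb E[\{1-e(X)/\widehat e(X)\}D_j(X)\mid V=v],\qquad b=\max_{v,j}|b_{vj}|.$$

### 2.2 A bound that uses outcome accuracy

**Theorem 1 (Finite-sample recovery).** *Let $d\in[0,1]$ satisfy $\mathbb E\{D_j(X)^2\mid V=v\}\le d^2$ for all $v,j$. For $0<\alpha<1$, put*

$$x=\log(4SJ/\alpha),\qquad x_d=\min\{x,\log(8S/(\alpha d^2))\}.$$

*With probability at least $1-\alpha$, every cell satisfies*

$$|q_{vj}-p_{vj}-b_{vj}|\le\frac1c\left\{\sqrt{\frac{2p_{vj}x}{n_v}}+d\sqrt{\frac{2x_d}{n_v}}+\frac{4x}{3n_v}\right\}.\tag{1}$$

*In particular, all corrected masses are positive with probability tending to one if $\limsup b/p_*<1$ and*

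$$\frac{\log(2SJ)}{n_{\min}p_*}+\frac{d^2\log\{2S\min(J,1/d)\}}{n_{\min}p_*^2}\longrightarrow0.\tag{2}$$

The recovery condition in Theorem 2 of Anonymous (2027) is $\sqrt{\log(2SJ)/n_{\min}}+b=o(p_*)$. It implies our conditions even with $d=1$.

**Example: cells of comparable mass.** Suppose $p_*\asymp1/J$ and $b\le p_*/2$. If $d=O(J^{-1/2})$, it suffices that $n_{\min}\gg J\log(2SJ)$, which saves a factor $J$. With arbitrary $d$, it suffices that $n_{\min}\gg J^2\log(2S)$.

The theorem also covers objectives that replace $\widehat P_X$ by $M$ independent draws from it. Regard the draws as part of $X$. The bias is unchanged, and the mean-square error in cell $(v,j)$ increases by at most $\mathbb E\{\widehat P_X(B_j)\mid V=v\}/M$. If these average fitted masses are $O(1/J)$, one draw per row retains the $J\log(2SJ)$ scale.

## 3 WHERE IS THE EXACT THRESHOLD?

### 3.1 The worst case over nuisance errors

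For $0<p\le1/J$, $0\le\varepsilon\le1-c$, and $0\le\delta\le1$, consider all laws and fits, on any covariate space, with

$$p_*\ge p,\qquad\|\widehat e-e\|_\infty\le\varepsilon,\qquad\max_j\|D_j\|_\infty\le\delta.\tag{3}$$

Let $F(m)$ be the supremum of $\mathbb P(\min_{v,j}q_{vj}\le0)$ over this class and over stratum sizes with $n_{\min}\ge m$. Define

$$\sigma^2=\frac{1-c}{c},\qquad\beta=\frac{\varepsilon\delta}{cp},\qquad\tau=\frac{\sigma^2\delta^2}{p},\qquad k=\min(J,1/\delta),$$

$$L_0=\log(2S),\qquad L_1=\log(2Sk),\qquad L_2=\log(2SJ).$$

Thus $b\le\beta p$, and $\tau$ compares the variance caused by outcome error with the cell mass.

We first describe the score under a correct outcome model. For numbers $\vartheta=(\theta,e,\widehat e)\in[0,1]\times[c,1]^2$, let

$$\xi=\theta+\frac A{\widehat e}(Z-\theta),\qquad A\sim\mathrm{Bernoulli}(e),\quad Z\sim\mathrm{Bernoulli}(\theta),$$

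with $A$ and $Z$ independent. Set $g(\lambda;\vartheta)=\{1-\mathbb E\exp(-\lambda\xi)\}/\theta$. Explicitly,

$$g(\lambda;\vartheta)=\frac{1-(1-e)\exp(-\lambda\theta)-e\exp\{\lambda\theta(1/\widehat e-1)\}\{1-\theta+\theta\exp(-\lambda/\widehat e)\}}{\theta},$$

which extends smoothly to $\theta=0$. Let $\Theta_\varepsilon$ be the set of $\vartheta$ with $|e-\widehat e|\le\varepsilon$, and put

$$g(\lambda)=\min_{\vartheta\in\Theta_\varepsilon}g(\lambda;\vartheta),\qquad I(y)=\sup_{\lambda\ge0}\{g(\lambda)-\lambda y\},\quad y\in\mathbb R.\tag{4}$$

Outcome error enters through

$$y_{\beta,\tau}(s,t)=\tfrac12\Big\{\beta+\sqrt\tau s+\sqrt{(\beta+\sqrt\tau s)^2+\tau t^2}\Big\}.$$

The threshold is $m_*=\max(m_0,m_1)$, where

$$m_0=\frac{L_2}{pI(0)},\qquad m_1=\frac1p\sup_{s,t\ge0}\min\left\{\frac{2L_0}{s^2},\ \frac{L_1}{(s^2+t^2)/2+I(y_{\beta,\tau}(s,t))}\right\}.\tag{5}$$

**Theorem 2 (Exact recovery threshold).** *Let $S,J,p,\varepsilon,\delta$ vary along any sequence with $p\to0$ and $\limsup\beta<1$. Then*

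$$m_*\asymp\frac{\log(2SJ)}p+\frac{\delta^2\log(2Sk)}{p^2},\tag{6}$$

*with constants depending only on $c$ and $\limsup\beta$.*

(i) Sharp transition. *If $Sk\to\infty$, then*

$$F(m)\to0\quad\text{when }\liminf m/m_*>1,\qquad F(m)\to1\quad\text{when }\limsup m/m_*<1.$$

*Whenever $m/m_*\to\rho\in(0,1)$, there are examples with exactly $m$ rows per stratum whose log risk is unbounded below with probability tending to one.*

(ii) Gradual transition. *If $Sk$ is bounded, then $F(m)\to0$ if and only if $m/m_*\to\infty$.*

*The bias restriction has the best constant: for any parameters with $(1-p)\beta>1$, one has $F(m)=1$ for every $m$.*

In equation 5, $s$ measures the excess of treated rows in a stratum. There are only $S$ opportunities for such an excess, which gives the first entry of the minimum. The variable $t$ measures the chance alignment of one cell's errors with treatment. Together with the bias, these fluctuations remove a fraction $y_{\beta,\tau}(s,t)$ of the cell mass. The term $I$ is the large-deviation cost for the correctly specified part of the score to fall below that fraction. The joint event has about $Sk$ opportunities to occur. Finally, $m_0$ accounts for the cells that carry almost no outcome error.

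### 3.2 Small and large outcome errors

**Corollary 3 (Evaluating the threshold).** *Assume $p\to0$ and $\limsup\beta<1$.*

(i) *If $\delta^2/p\to0$, then $m_*\sim p^{-1}\max\{L_2/I(0),L_1/I(\beta)\}$. If also $\varepsilon,\beta\to0$, then*

$$m_*\sim\frac{\log(2SJ)}{I_c\,p},\qquad I_c=\max_{\lambda\ge0}\min_{0\le\theta\le1}g(\lambda;\theta,c,c)\in(0,c).$$

(ii) *If $\delta^2/p\to\infty$, then*

$$m_*\sim\frac{1-c}{2c}\,\frac{\delta^2}{(p-\varepsilon\delta/c)^2}\Big\{\sqrt{\log(2S)}+\sqrt{\log(2S)+(1-\beta)\log k}\Big\}^2.\tag{7}$$

With propensity $c$ and equal cell masses, the treated rows visit every cell after about $\log(SJ)/(cp)$ observations per stratum. This is the coupon-collector scale (Erdős & Rényi, 1961). Because $I_c<c$, worst-case positivity requires a strictly larger constant even when both nuisances are exact.

Equation 7 shows the effect of shared noise. Take $\beta=0$. A union bound over $Sk$ cells, each with variance $\sigma^2\delta^2/m$, suggests the threshold $2\sigma^2\delta^2\log(Sk)/p^2$. This is correct when $\log k=o(\log S)$. It is too large by a factor of four when $\log S=o(\log k)$.

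For $J=2$, $c=\delta=1/2$, $\varepsilon=0$, and $S\to\infty$, equation 7 gives $m_*\sim\log S/(2p^2)$. Theorem 3(i) of Anonymous (2027) exhibits failure in this class at $p=\kappa\sqrt{\log S/m}$ for $\kappa<1/\sqrt2$. That example is therefore extremal for these parameter values.

## 4 DISCUSSION

The cost of a positive doubly robust target is proportional to $1/p$, up to a logarithm, until the outcome error exceeds $\sqrt p$. Beyond that point it grows with the squared error. The unit mass of the fitted law limits how many cells can be affected, and their common treatment assignments determine the leading constant.

The exact result is a worst-case statement about the standard corrected target, with fixed overlap and vanishing minimum mass. It leaves open the boundary $\beta\to1$. A particular law may recover sooner, and Theorem 1 gives a guarantee in terms of its actual bias and mean-square error.

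## A RECOVERY AND FAILURE

We use three standard results.

- **Bernstein's inequality** (Boucheron et al., 2013, Chapter 2). The mean of $n$ iid centered variables, bounded in absolute value by $M$ and with variance at most $\varsigma^2$, exceeds $\varsigma\sqrt{2x/n}+2Mx/(3n)$ in absolute value with probability at most $2\exp(-x)$. It is at most $-z<0$ with probability at most $\exp\{-nz^2/(2\varsigma^2+2Mz/3)\}$.
- **The minimax theorem** (Sion, 1958). For a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and supremum can be exchanged.
- **The Gärtner–Ellis lower bound** (Dembo & Zeitouni, 1998, Theorem 2.3.6). Suppose $N\to\infty$ and $N^{-1}\log\mathbb E\exp(N\ell Z_N)\to\Lambda(\ell)$, with $\Lambda$ finite and differentiable on $\mathbb R$. For every open set $\mathcal U$ and $z\in\mathcal U$,
$$\liminf N^{-1}\log\mathbb P(Z_N\in\mathcal U)\ge-\sup_\ell\{\ell z-\Lambda(\ell)\}.$$

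Constants $C$ may change between occurrences. They do not depend on the sequence index, the cell, or the member of the class.

### A.1 The finite-sample bound

Fix a cell and suppress its indices. With $\theta=P_X(B_j)$ and $Z=\mathbf 1(Y\in B_j)$,

$$\psi=\xi-(w-1)D,\qquad\xi=\theta+w(Z-\theta).\tag{8}$$

Given $X$, the variable $\xi$ has the law described in Section 3.1. Direct calculation gives

$$\mathbb E(\xi\mid X)=\theta,\qquad\mathbb E(|\xi|\mid X)\le3\theta/c,\qquad\mathbb E(\xi^2\mid X)\le\theta/c^2.\tag{9}$$

Each of $|\xi|$, $|\psi|$, and $|w-1|$ is at most $1/c$. Since both outcome laws have mass one,

$$\textstyle\sum_jD_j(x)^2\le\sum_j|D_j(x)|\le2.\tag{10}$$

*Proof of Theorem 1.* Write $d_{vj}^2=\mathbb E(D_j^2\mid V=v)$. By equations 8–9, the standard deviation of $\psi$ is at most $(\sqrt{p_{vj}}+d_{vj})/c$. Give cell $(v,j)$ the error probability

$$\alpha_{vj}=\frac\alpha S\left(\frac1{2J}+\frac{d_{vj}^2}4\right).$$

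These sum to at most $\alpha$ by equation 10. Apply Bernstein's inequality with $M=2/c$ and

$$x_{vj}=\log(2/\alpha_{vj})\le\min\{x,\log(8S/(\alpha d_{vj}^2))\}.$$

The function $z\mapsto z\min\{x,\log(8S/(\alpha z))\}$ is nondecreasing on $(0,1]$. Hence $d_{vj}^2x_{vj}\le d^2x_d$, which proves equation 1.

For fixed $\alpha$, equation 2 makes the right side of equation 1 equal to $o(p_{vj})$, uniformly over cells. Also $p_{vj}+b_{vj}\ge(1-b/p_*)p_{vj}$. The limiting failure probability is therefore at most $\alpha$, and $\alpha$ is arbitrary. □

### A.2 The limiting variational problem

Each $g(\cdot;\vartheta)$ is concave. For $\lambda$ in a bounded interval, equation 9 gives

$$\lambda-C\lambda^2\le g(\lambda;\vartheta)\le\lambda,\tag{11}$$

and the upper bound holds for all $\lambda$. The choice $\vartheta=(1/2,c,c)$ gives $g(\lambda)\le2-c\exp(\lambda\sigma^2/2)$. Thus, for bounded $y$, the supremum in equation 4 is attained in a fixed compact interval. It follows that $I$ is jointly continuous in $(y,\varepsilon)$. It is also nonincreasing in $y$, vanishes for $y\ge1$, and satisfies $(1-y)^2/C\le I(y)\le2$ on $[0,1]$.

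Index the parameter sequence by $n$. To treat all values of $\tau$ together, put

$$u=\frac p{1+\tau},\qquad\omega=\frac\tau{1+\tau},\qquad G_n(\ell;\vartheta)=(1+\tau)\,g\Big(\frac\ell{1+\tau};\vartheta\Big).$$

Let $G_n(\ell)=\min_{\Theta_\varepsilon}G_n(\ell;\cdot)$ and

$$H_n(y)=\sup_{\ell\ge0}\{G_n(\ell)-\ell y\}=(1+\tau)I(y).$$

Rescaling $s,t$ in equation 5 gives $m_1=L_1/(u\Gamma_n)$, where

$$\Gamma_n=\inf_{s,t\ge0}\max\left\{\frac{s^2L_1}{2L_0},\ \frac{s^2+t^2}2+H_n(y_{\beta,\omega}(s,t))\right\}.\tag{12}$$

Taking $(s,t)=(0,0)$ when $\tau\le1$, and $(0,\sqrt8)$ otherwise, shows that $\Gamma_n\le4$. Since $y_{\beta,\omega}(s,t)\le\beta+s+t$, either $s+t\ge(1-\beta)/2$ or the $H_n$ term is at least $(1-\beta)^2/C$. Hence $\Gamma_n$ is bounded away from zero. This proves equation 6.

We will also use

$$L_2\le2L_1+\log\max(1,\tau/\sigma^2).\tag{13}$$

This is immediate if $k=J$. Otherwise it follows from $J\le1/p=k^2\tau/\sigma^2$.

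To prove the remaining limits, it suffices to work along subsequences on which

$$\varepsilon\to\bar\varepsilon,\quad\beta\to\bar\beta<1,\quad\tau\to\bar\tau\in[0,\infty],\quad\omega\to\bar\omega,\quad L_0/L_1\to r,\quad\Gamma_n\to\Gamma.$$

If $\bar\omega>0$, then $p/\delta=\sigma\sqrt{p/\tau}\to0$, and so $\varepsilon=c\beta p/\delta\to0$.

For each real $\ell$, $G_n(\ell;\vartheta)$ converges uniformly in $\vartheta$ to a limit $G(\ell;\vartheta)$. Consequently $G_n(\ell)\to G(\ell):=\min_{\Theta_{\bar\varepsilon}}G(\ell;\cdot)$. Put

$$H(y)=\sup_{\ell\ge0}\{G(\ell)-\ell y\},\qquad\bar y=y_{\bar\beta,\bar\omega}.$$

If $\bar\tau<\infty$, then $H$ is finite and continuous, and $H_n\to H$ locally uniformly. If $\bar\tau=\infty$, equation 11 gives $G(\ell;\vartheta)=\ell$. In that case $H(y)=\infty$ for $y<1$ and $H(y)=0$ for $y\ge1$.

**Lemma 4 (Limiting cost).** *With $s_0=\sqrt{2\Gamma r}$,*

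$$\Gamma=\min_{0\le s\le s_0,\ t\ge0}\left\{\frac{s^2+t^2}2+H(\bar y(s,t))\right\}.\tag{14}$$

*Proof.* Approximate minimizers in equation 12 are bounded, and any limit point has $s\le s_0$. Pointwise convergence of $G_n$ gives $\liminf H_n(y_n)\ge H(y)$ whenever $y_n\to y$. The cost of the limit point is therefore at most $\Gamma$.

Conversely, take a feasible $(s,t)$ of finite cost and any $t'>t$. Set

$$s_n=\min\{s,(1-1/n)\sqrt{2\Gamma_nL_0/L_1}\}\to s.$$

At $(s_n,t')$, the first entry of the maximum in equation 12 is below $\Gamma_n$, so the second is at least $\Gamma_n$. This second entry converges to the cost of $(s,t')$. For $\bar\tau<\infty$, this follows from locally uniform convergence. For $\bar\tau=\infty$, we have $\bar y(s,t')>\bar y(s,t)\ge1$, so its $H_n$ term is eventually zero. Letting $t'\downarrow t$ finishes the proof. □

Finally, Cauchy–Schwarz applied to the unit vector $(2\pi-1,2\sqrt{\pi(1-\pi)})$ gives

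$$\bar y(s,t)=\max_{0\le\pi\le1}y^\pi(s,t),\qquad y^\pi(s,t)=\pi(\bar\beta+\sqrt{\bar\omega}s)+\sqrt{\bar\omega\pi(1-\pi)}\,t.\tag{15}$$

In both halves of the proof, $\pi$ is a cell's average absolute outcome error as a fraction of $\delta$.

### A.3 Recovery above the threshold

Define $\pi_{vj}=\mathbb E(|D_j|\mid V=v)/\delta\in[0,1]$, with $\pi_{vj}=0$ if $\delta=0$. Equation 10 implies

$$\textstyle\sum_j\pi_{vj}\le2k.\tag{16}$$

Let $W=w-e(X)/\widehat e(X)$. It is centered given $X$, and

$$\mathbb E(W^2\mid X)=e(1-e)/\widehat e^{\,2}\le\sigma^2+\varepsilon/c^2.$$

The next lemma controls a cell score jointly with $W$, which is common to all cells in the row. Write

$$E_\pi(\ell,h)=G(\ell)-\ell\bar\beta\pi-\tfrac12\{\pi(\ell\sqrt{\bar\omega}-h)^2+(1-\pi)h^2\}.$$

**Lemma 5 (Joint exponential moment).** *Fix $\ell,h\ge0$ with $G(\ell)>0$, and with $h=0$ if $\bar\omega=0$. Uniformly over cells and over the class in equation 3,*

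$$\log\mathbb E\exp\left(-\frac{\ell\psi}{1+\tau}-\frac{h\sqrt u\,W}\sigma\right)\le-u\{E_{\pi_{vj}}(\ell,h)-o(1)\}.$$

*Proof.* Put $\lambda=\ell/(1+\tau)$, $\eta=h\sqrt u/\sigma$, and $\pi=\pi_{vj}$. By equation 8, the exponent is $-\lambda\xi+R$, where

$$R=\lambda(e/\widehat e-1)D+(\lambda D-\eta)W.$$

We have $\lambda\varepsilon\delta/c=u\ell\beta$ and $\sigma\lambda\delta=\ell\sqrt{\omega u}$. Thus $|R|\le C\sqrt u$ and $\mathbb ER\le u\ell\beta\pi$.

Nonnegativity of the fitted law gives $D\ge-\theta$, and hence $\mathbb ED\ge\delta\pi-2p_{vj}$. Together with $\mathbb ED^2\le\delta^2\pi$, this yields

$$\sigma^2\mathbb E(\lambda D-\eta)^2\le u\{\pi(\ell\sqrt\omega-h)^2+(1-\pi)h^2\}+4\sigma^2\lambda\eta p_{vj}.$$

The two terms of $R$ are orthogonal, and the first is $O(u)$. Moreover, $\varepsilon\,\mathbb E(\lambda D-\eta)^2=o(u)$, because either $\varepsilon\to0$ or $\bar\omega=h=0$. Taylor expansion now gives

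$$\mathbb E\exp(R)-1\le u\{G(\ell)-E_\pi(\ell,h)+o(1)\}+C\lambda\sqrt u\,p_{vj}.$$

By the definition of $g$ and equation 9,

$$\mathbb E\exp(-\lambda\xi)-1\le-p_{vj}g(\lambda),\qquad\big|\mathbb E\{\exp(-\lambda\xi)-1\}\{\exp(R)-1\}\big|\le C\lambda\sqrt u\,p_{vj}.$$

These three expectations sum to $\mathbb E\exp(-\lambda\xi+R)-1$. The terms containing $p_{vj}$ total at most

$$-\frac{p_{vj}}{1+\tau}\{G_n(\ell)-C\ell\sqrt u\}\le-u\{G(\ell)-o(1)\},$$

since $p_{vj}\ge p$ and the first expression in braces is eventually positive. Use $\log(1+z)\le z$ to conclude. □

*Proof of Theorem 2(i), recovery.* Assume $m\ge(1+\zeta)m_*$ for a fixed $\zeta>0$. Then $N_v:=n_vu\ge(1+\zeta)L_1/\Gamma_n$.

**Choice of exponents.** Fix $\pi\in[0,1]$. Since $H$ is nonincreasing, equations 14–15 give

$$\Gamma\le\inf_{0\le s\le s_0,\ t\ge0}\ \sup_{\ell\ge0}\left\{\frac{s^2+t^2}2+G(\ell)-\ell y^\pi(s,t)\right\}.$$

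The infimum and supremum can be exchanged. To see this, apply the minimax theorem with $\ell\in[0,M]$ and let $M\to\infty$. The truncated suprema are continuous, increase with $M$, and dominate $(s^2+t^2)/2$. Their sublevel sets are therefore compact and nested, so their infima converge to the displayed infimum.

For fixed $\ell$, put $z=\ell\pi\sqrt{\bar\omega}$ and $h=(z-s_0)_+$. Then

$$\min_{0\le s\le s_0}(s^2/2-zs)=-(z-h)^2/2-hs_0.$$

Minimizing over $t$ contributes $-\ell^2\bar\omega\pi(1-\pi)/2$. The inner infimum thus equals $E_\pi(\ell,h)-hs_0$.

Fix a small $\iota\in(0,\Gamma/3)$. By continuity in $\pi$ and compactness of $[0,1]$, there is a finite list of pairs $(\ell,h)$ such that every $\pi$ has a listed pair with

$$E_\pi(\ell,h)-hs_0>\Gamma-\iota.$$

All listed pairs satisfy the hypotheses of Lemma 5. Choose $s_1>s_0$ so that $h(s_1-s_0)\le\iota$ for every listed $h$.

**The shared fluctuation.** Let

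$$T_v=\frac1{n_v\sigma\sqrt u}\sum_{i:V_i=v}W_i,\qquad\mathcal E=\{\max_vT_v\le s_1\}.$$

If $\bar\omega=0$, take $\mathcal E$ to be the whole sample space instead. If $\bar\omega>0$, then $\log\mathbb E\exp(s_1\sqrt uW/\sigma)\le u\{s_1^2/2+o(1)\}$, so

$$\mathbb P(\mathcal E^c)\le\sum_v\exp[-N_v\{s_1^2/2-o(1)\}]\to0.$$

The limit uses $s_1^2/2>\Gamma r$, $\log S\le(r+o(1))L_1$, and $L_1\to\infty$.

Apply Markov's inequality to $\exp\{-\ell n_vq_{vj}/(1+\tau)-hN_v(T_v-s_1)\}$, using a pair suited to $\pi_{vj}$. For $\iota$ small enough, Lemma 5 eventually gives

$$\mathbb P(q_{vj}\le0,\ \mathcal E)\le\exp\{-N_v(\Gamma-3\iota)\}\le\exp\{-(1+\zeta/2)L_1\}.$$

For any fixed $\pi_0>0$, equation 16 shows that at most $\exp(L_1)/\pi_0$ cells have $\pi_{vj}\ge\pi_0$. All of these cells are positive with probability tending to one.

**Cells with $\pi_{vj}<\pi_0$.** Suppose first that $\bar\tau<\infty$. Take $h=0$ and a maximizer $\ell\ge0$ of $G$ in Lemma 5. Then

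$$\mathbb P(q_{vj}\le0)\le\exp[-N_v\{H(0)-C\pi_0-o(1)\}].$$

Since $m\ge(1+\zeta)m_0$, we have $N_vH(0)\ge(1+\zeta-o(1))L_2$. For small $\pi_0$, the sum over at most $SJ$ cells tends to zero.

Now suppose $\bar\tau=\infty$. The score has mean at least $(1-\beta)p_{vj}$ and variance at most $2(p_{vj}+\delta^2\pi_{vj})/c^2$. Bernstein's inequality and $mp\ge\tau L_1/C$ give

$$\mathbb P(q_{vj}\le0)\le\exp(-\tau L_1/C)+\exp\{-L_1/(C\pi_{vj})\},$$

where the second term is zero if $\pi_{vj}=0$. The first terms sum to $o(1)$ by equation 13. For $L_1\ge C$, the function $\pi^{-1}\exp\{-L_1/(C\pi)\}$ increases on $(0,1]$. By equation 16, the second terms sum to at most

$$\frac{2Sk}{\pi_0}\exp\{-L_1/(C\pi_0)\}.$$

This tends to zero for $\pi_0<1/(2C)$. Every bound was uniform over the class and the stratum sizes, so $F(m)\to0$. □

### A.4 The construction below the threshold

*Proof of Theorem 2(i), failure.* We first treat $m/m_1\to\rho\in(0,1)$, with exactly $m$ rows per stratum. Put $N=mu$, so that $N/L_1\to\rho/\Gamma$.

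**Choice of parameters.** There are $s\in[0,s_0]$, $t\ge0$, and $y\in\mathbb R$ with

$$y<\bar y(s,t),\qquad\rho\{(s^2+t^2)/2+H(y)\}<\Gamma.\tag{17}$$

Indeed, start from a minimizer in Lemma 4 and $y=\bar y(s,t)$. Lower $y$ slightly if $\bar\tau<\infty$, and raise $t$ slightly if $\bar\tau=\infty$. Put $\iota=\{\bar y(s,t)-y\}/3$, and let $\pi$ attain the maximum in equation 15.

The probability laws on $\Theta_{\bar\varepsilon}$ form a weakly compact convex set. The minimax theorem supplies such a law $\nu$ with

$$\sup_{\ell\ge0}\{G_\nu(\ell)-\ell y\}=H(y),\qquad G_\nu(\ell)=\int G(\ell;\vartheta)\,d\nu(\vartheta).\tag{18}$$

The first $k'=\lceil k/L_1\rceil$ cells will be the candidates for negative mass. Eventually $k'\le J/2$ and $k'\delta\le1$. Also

$$a:=\sqrt{k'p}\le\sqrt{p+1/L_1}\to0,\qquad\log(Sk')\sim L_1.$$

Obtain $\nu_n$ from $\nu$ by replacing $\theta$ with $\max(\theta,a)$ and moving $\widehat e$ to the nearest point within $\varepsilon$ of $e$. Then $\nu_n$ is supported on $\Theta_\varepsilon$ and converges weakly to $\nu$.

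**The law and the fits.** All strata use the same construction. The covariate contains the stratum label and three independent components:

- A label $U\in\{0,\dots,k'\}$, accompanied by a mark $\vartheta$ when $U\ne0$. For $j\ge1$, $\mathbb P(U=j,\ \vartheta\in d\vartheta)=p\theta^{-1}\nu_n(d\vartheta)$. Thus $\mathbb P(U\ne0)\le k'p/a=a$.
- Independent $\mathrm{Bernoulli}(\pi)$ variables $\chi_1,\dots,\chi_{k'}$.
- A uniformly random injection $j\mapsto j^*$ from $\{1,\dots,k'\}$ to $\{k'+1,\dots,J\}$.

When $U=j\ge1$, use the propensities in the mark. Give $B_j$ probability $\theta$, spread the remainder evenly over the last $J-k'$ cells, and set $\widehat P_X=P_X$.

When $U=0$, set $e=c+\varepsilon$ and $\widehat e=c$, and give each $B_{j^*}$ probability $1/k'$. Form $\widehat P_X$ by moving mass $\delta\chi_j$ from $B_{j^*}$ to $B_j$, for every $j\le k'$. This is a probability law because $\delta\le1/k'$.

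Each candidate cell has true mass $p$, and every other cell has mass $(1-k'p)/(J-k')\ge p$. Equation 3 therefore holds. Within a stratum, for $j\le k'$,

$$\frac{q_j}p=O_j-M_j,\qquad O_j=\frac1{mp}\sum_{i:U_i=j}\xi_i,\qquad M_j=\frac\delta{mp}\sum_{i:U_i=0}\Big(\frac{A_i}c-1\Big)\chi_{ij}.$$

Put $a'=a+p^{1/4}$, and let $\mathcal A$ be the event that at most $a'm$ rows of the stratum have $U\ne0$. Hoeffding's inequality gives $\mathbb P(\mathcal A^c)\le\exp(-2m\sqrt p)$. Since $mp\ge L_1/C$, this is smaller than every fixed power of $\exp(-L_1)$.

We reveal the stratum in three stages. The limits below hold along every sequence of the permitted conditioning values. The resulting probability bounds are therefore uniform in those values.

**Stage 1: rows with $U\ne0$.** Reveal the rows with $U=1$, then those with $U=2$, and so on. Suppose at most $a'm$ rows have been revealed before step $j$. The remaining $m(1-o(1))$ rows are conditionally iid, and the probabilities for label $j$ are multiplied by a factor in $[1,(1-a)^{-1}]$. For every real $\ell$, it follows that

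$$N^{-1}\log\mathbb E\{\exp(-N\ell O_j)\mid\text{past}\}\to-G_\nu(\ell).$$

The limit is differentiable, and $G_\nu(\ell)\le\ell$. At the point $\min(y,1)$, negative $\ell$ therefore do not contribute to the rate function, and equation 18 shows that the rate is $H(y)$. The Gärtner–Ellis bound gives

$$\mathbb P(O_j<y+\iota\mid\text{past})\ge\alpha_1:=\exp[-N\{H(y)+o(1)\}].$$

**Stage 2: the remaining treatments.** Condition on Stage 1, and suppose $\mathcal A$ holds. Let

$$T=\frac\delta{mp}\sum_{i:U_i=0}(A_i/c-1).$$

We have $N\delta/(mp)=\sqrt{\omega u}/\sigma\to0$, and $\varepsilon\to0$ if $\bar\omega>0$. Taylor expansion thus gives

$$N^{-1}\log\mathbb E\exp(N\ell T)\to\ell\bar\beta+\bar\omega\ell^2/2.$$

Hence the event $\mathcal T=\{|T-\bar\beta-\sqrt{\bar\omega}s|<\iota\}$ has conditional probability at least

$$\alpha_2:=\exp[-N\{s^2/2+o(1)\}].$$

If $s=0$, Chebyshev's inequality allows $\alpha_2\to1$, because $\operatorname{Var}(T)=O(1/N)$.

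**Stage 3: the error indicators.** Condition on both earlier stages, and suppose $\mathcal A\cap\mathcal T$ holds. The $M_j$ are now iid with mean $\pi T$. If $\bar\omega>0$, the treated fraction among rows with $U=0$ is $c+O(p/\delta)=c+o(1)$. Thus $\sum_{i:U_i=0}(A_i/c-1)^2\sim m\sigma^2$, and

$$N^{-1}\log\mathbb E\exp\{N\ell(M_j-\pi T)\}\to\bar\omega\pi(1-\pi)\ell^2/2.$$

If $\bar\omega=0$, the same limit holds because the sum of squares is $O(m)$. So $M_j-\pi T>\sqrt{\bar\omega\pi(1-\pi)}\,t-\iota$ with conditional probability at least

$$\alpha_3:=\exp[-N\{t^2/2+o(1)\}].$$

On this event, $M_j>\bar y(s,t)-2\iota=y+\iota$. If also $O_j<y+\iota$, then $q_j<0$.

**Combining cells and strata.** Let $Q$ count the candidates with $O_j<y+\iota$. On $\mathcal A$, the condition on revealed rows holds before every step of Stage 1. Successive conditioning therefore gives

$$\mathbb E\{\mathbf 1_{\mathcal A}(1-\alpha_3)^Q\}\le(1-\alpha_1\alpha_3)^{k'}.$$

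The probability $f$ that the stratum has a negative cell consequently satisfies

$$f\ge\alpha_2\,\mathbb E[\mathbf 1_{\mathcal A}\{1-(1-\alpha_3)^Q\}]\ge\alpha_2\{1-(1-\alpha_1\alpha_3)^{k'}-\mathbb P(\mathcal A^c)\}.\tag{19}$$

Since $\alpha_1\alpha_3\ge\exp(-CL_1)$, the last term is negligible. Eventually,

$$Sf\ge\tfrac13\min\{S\alpha_2,\ Sk'\alpha_1\alpha_2\alpha_3\}.$$

The second entry diverges by equation 17. After passing to a subsequence, one of three cases applies.

- If $s>0$, then $r>0$ and $\log(S\alpha_2)\ge\{(1-\rho)r-o(1)\}L_1$. Thus $Sf\to\infty$.
- If $s=0$ and $S\to\infty$, then $\alpha_2\to1$, and again $Sf\to\infty$.
- If $s=0$ and $S$ is bounded, then $k'\alpha_1\alpha_3\to\infty$. Equation 19 gives $f\to1$.

In each case the probability $(1-f)^S$ of having no negative cell tends to zero.

The class with $\delta=0$ is contained in the class in equation 3, and its value of $m_1$ is exactly $m_0$. The argument therefore also applies when $m/m_0\to\rho\in(0,1)$. Passing to subsequences on which $m_*=m_0$ or $m_*=m_1$ proves the claim for $m/m_*\to\rho$. Monotonicity of $F$ covers $\limsup m/m_*<1$. □

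### A.5 The remaining cases and the closed forms

Consider the following example, with $e=c+\varepsilon$ and $\widehat e=c$. With probability $p$, both outcome laws are concentrated on $B_1$. Otherwise the covariate selects one of the other cells uniformly, $P_X$ is concentrated there, and $\widehat P_X$ moves mass $\delta$ from that cell to $B_1$. Equation 3 holds, and the score for $B_1$ is

$$\psi=\begin{cases}1&\text{with probability }p,\\ \delta(1-A/c)&\text{otherwise},\end{cases}\qquad\mathbb E\psi=p\{1-(1-p)\beta\}.\tag{20}$$

If $(1-p)\beta>1$, this mean is negative. Letting the stratum sizes grow proves the last assertion of Theorem 2.

*Proof of Theorem 2(ii).* Sufficiency follows from equation 6 and Theorem 1 with $d=\delta$.

For necessity, suppose $m/m_*$ is bounded along a subsequence. Since $L_1$ is bounded, equations 6 and 13 give $m\le C_0(1+\tau)/p$ for a constant $C_0$. Use $m'=\lceil C_0(1+\tau)/p\rceil$ rows per stratum.

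If $\bar\tau=\infty$, take the example in equation 20. Its mean is at most $p$, its variance is asymptotic to $\sigma^2\delta^2$, and its third absolute central moment is $O(p+\delta^3)$. The Lyapunov ratio is $O(p^2/\delta^4+p/\delta)=o(1)$. The central limit theorem gives

$$\liminf\mathbb P(q_{11}<0)\ge\Phi(-\sqrt{C_0})>0,$$

where $\Phi$ is the standard normal distribution function.

If $\bar\tau<\infty$, use exact nuisances with $e=c$. Let $P_X(B_1)=1/2$ on a set of probability $2p$ and zero elsewhere, and divide the remaining mass equally among the other cells. Since $m'p$ has a positive finite limit, the following event has probability bounded away from zero: exactly one row of the first stratum falls in this set, it is treated, and its outcome misses $B_1$. On that event $q_{11}=-\sigma^2/(2m')<0$. □

*Proof of Corollary 3.* In case (i), $\bar\tau=0$, and Lemma 4 gives $\Gamma=H(\bar\beta)=\lim I(\beta)$. Hence $m_1\sim L_1/\{pI(\beta)\}$.

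If also $\varepsilon,\beta\to0$, continuity reduces the constant to $I(0)$ at $\varepsilon=0$. For $e=\widehat e\ge c$, multiplying $A/e$ by an independent mean-one variable $(e/c)\mathrm{Bernoulli}(c/e)$ produces the weight for propensity $c$. Jensen's inequality thus shows that $e=c$ minimizes $g$, so the constant is $I_c$. Its maximum is attained at a finite $\lambda$, where

$$g(\lambda)\le g(\lambda;0,c,c)=c\{1-\exp(-\lambda/c)\}<c.$$

In case (ii), equation 13 gives $m_0=o(m_1)$. Put $\gamma=1-\bar\beta$. The constraint $\bar y(s,t)\ge1$ is equivalent to $t^2\ge4(\gamma-s)$, so

$$\Gamma=\min_{0\le s\le s_0}\{s^2/2+2(\gamma-s)_+\}.$$

The minimizer is $\min(s_0,\gamma)$. If $s_0>\gamma$, then $\Gamma=\gamma^2/2$ and $s_0=\gamma\sqrt r\le\gamma$, a contradiction. Therefore $\Gamma=\Gamma r+2\gamma-2\sqrt{2\Gamma r}$. Solving for $\Gamma^{-1/2}$ gives

$$\frac1\Gamma=\frac{\{\sqrt r+\sqrt{r+\gamma(1-r)}\}^2}{2\gamma^2}.$$

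Substitution in $m_1\sim\tau L_1/(p\Gamma)$ proves equation 7. □

## B RELATED WORK

The closest results are Theorems 2–3 of Anonymous (2027). They formulate the positivity problem, give a sufficient condition through Hoeffding's inequality, and construct two binary counterexamples. We take the setting and the parameters in equation 3 from that paper. Our bias example in equation 20 follows the idea of its nuisance-product construction. Theorem 1 weakens its recovery condition, and Theorem 2 supplies matching upper and lower thresholds as the number of cells and the nuisance errors vary.

The corrected score is the augmented inverse-probability score of Robins et al. (1994). Kennedy et al. (2023) use such corrections for counterfactual densities. DoubleGen (Luedtke & Fukumizu, 2025), GDR-learners (Melnychuk & Feuerriegel, 2026), and OrthoGen (Garriga et al., 2026) use them to train generators and bound the resulting estimation error. Other methods enforce valid estimates by construction (Tan, 2010) or by monotone correction (Westling et al., 2020; Ham et al., 2024). Our threshold identifies when the unmodified target is guaranteed to be valid with high probability. In positive-unlabeled learning, Kiryo et al. (2017) bound the probability that a signed empirical risk term is negative.

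A maximum over a hierarchy is subject to a separate counting constraint at each level. This idea comes from the generalized random energy model (Derrida, 1985); see Bolthausen & Kistler (2006) for a variational treatment and Jana (2007) for non-Gaussian energies. Those models prescribe the dependence structure. Here it is determined by arbitrary nuisance errors. Lemma 5 bounds every admissible error pattern by a two-level expression, and Appendix A.4 attains the bound with valid probability laws.
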